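# Permutation Testing for Monotone Trend without Mixing Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study tests for monotone trend in a time series whose dependence may decay arbitrarily slowly. Romano and Tirlea showed that a studentized Mann–Kendall permutation test is exact for i.i.d. data and asymptotically valid for stationary sequences with summable β-mixing coefficients. We construct a rank permutation test that is exact for i.i.d. data and has the nominal limiting level for every stationary strongly mixing sequence. No mixing rate, continuity or central limit theorem is assumed. For any prescribed rate, however slow, the test can be tuned to be uniformly valid at that rate and asymptotically equivalent to the studentized test under that test's assumptions. We also show that this equivalence is incompatible with validity at all rates, that strong mixing cannot be weakened to ergodicity, and that under polynomial mixing the level error has optimal order up to logarithms.

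## 1 Introduction

A stationary time series can drift in one direction for a long time, and a test for monotone trend must tell such a drift from a real change in level. The standard rank test (Mann, 1945; Kendall, 1990) uses

$$U_n=\binom n2^{-1}\sum_{1\le i<j\le n}\operatorname{sgn}(X_j-X_i)$$

and is calibrated for i.i.d. observations. The hypothesis of interest is usually the larger one,

$$H:\ \{X_i\}\text{ is stationary}.$$

Romano and Tirlea (2024) gave a permutation test that is exact for i.i.d. data and asymptotically valid on part of $H$. Let $F$ and $\hat F_n$ be the marginal and empirical distribution functions, let $V_i=2F(X_i)-1$ and $\hat V_i=2\hat F_n(X_i)-1$, and put

$$\sigma^2=\frac49+\frac83\sum_{k\ge1}\operatorname{Cov}(V_0,V_k),\qquad 
\hat\sigma_n^2=\frac49+\frac8{3n}\sum_{k=1}^{b_n}\sum_{j=1}^{n-k}\hat V_j\hat V_{j+k},$$

where $b_n\to\infty$ and $b_n=o(\sqrt n)$. They assume that there are no ties, that $\sigma^2>0$, and that the β-mixing coefficients are summable. Their Theorems 3.2–3.4 show that $\hat\sigma_n^2\to\sigma^2$ in probability, and that both the law and the permutation distribution of $\sqrt nU_n/\hat\sigma_n$ tend to $N(0,1)$. They remark that $\sum_k\alpha_X(k)<\infty$ together with $\sum_{k\le n}k\beta_X(k)=o(n)$ suffices for the central limit theorem. We call their one-sided test the *studentized test*.

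Our main result, Theorem 3.4, obtains both normal limits under the sole assumption $\alpha_X(k)\to0$, for a statistic that we call the thinned Mann–Kendall statistic. A change of statistic is unavoidable, since the studentized test can fail at any mixing rate slower than $1/k$. The new statistic has a tuning parameter $K$. With $K$ fixed it is valid for all strongly mixing sequences. With $K$ growing slowly it is valid at any prescribed rate and loses no local power relative to the studentized test.

Limit theory for related rank statistics and U-statistics under mixing is developed by Dehling and Wendler (2010), Dedecker and Saulière (2017), Dehling, Giraudo and Sharipov (2021), and Giraudo (2026). These are central limit theorems, and they need at least summable dependence coefficients. Permuting blocks is a known remedy for dependence, used by Kirch (2007) for change points in linear processes. Ibragimov and Müller (2010) and Canay, Romano and Shaikh (2017) use a fixed number of groups and assume a limit law for the group statistics. Under β-mixing, separated blocks can be replaced by independent ones (Yu, 1994), and sharp finite-sample β-mixing bounds are known for conformal prediction (Barber and Pananjady, 2025).

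Strong mixing permits no such replacement, and we show that block permutation of the Mann–Kendall statistic can then fail completely. Our remedy is to compare only selected order statistics of the blocks. The comparisons are few enough for strong mixing to control their joint law, and numerous enough to recover $U_n$. Our negative results are in the spirit of Müller (2007) and Preinerstorfer and Pötscher (2016), who exhibit the fragility of autocorrelation-robust procedures along sequences of models.

Section 2 gives the two counterexamples that motivate the construction. Section 3 defines the test and proves the main theorem. Section 4 shows in what sense the theorem cannot be improved. We first fix the notions of dependence. Sequences are real-valued and indexed by $\mathbb Z$, and stationary means strictly stationary.

**Definition 1.1.** For a stationary sequence $X$, let

$$\alpha_X(k)=\sup\{|\mathbb P(D\cap E)-\mathbb P(D)\mathbb P(E)|:\ D\in\sigma(X_i:i\le0),\ E\in\sigma(X_i:i\ge k)\}.$$

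Let $\beta_X(k)$ be the total variation distance between the joint law of $(X_i)_{i\le0}$ and $(X_i)_{i\ge k}$ and the product of their laws. The sequence is *strongly mixing* if $\alpha_X(k)\to0$, *absolutely regular* if $\beta_X(k)\to0$, and *finitely dependent* if $\beta_X(k)=0$ for some $k$.

**Remark 1.1.** One has $2\alpha_X\le\beta_X$. If $Y$ and $Y'$ are bounded by 1 and are functions of $(X_i)_{i\le0}$ and $(X_i)_{i\ge k}$ respectively, then (Ibragimov, 1962)

$$|\operatorname{Cov}(Y,Y')|\le4\alpha_X(k).\tag{1.1}$$

If $(X_i)_{i\ge k}$ agrees, outside an event of probability $q$, with a sequence independent of $(X_i)_{i\le0}$, then the triangle inequality gives $\beta_X(k)\le2q$.

Throughout, $\alpha\in(0,1/2)$ is the nominal level, $\Phi$ is the standard normal distribution function, $z=\Phi^{-1}(1-\alpha)$, $[n]=\{1,\dots,n\}$, and $C$ denotes absolute constants.

## 2 Two obstacles under slow mixing

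We first show that studentization does not extend to slow mixing rates.

**Example 2.1** (Failure of the studentized test). Let $\eta$ be positive and nonincreasing with $k\eta(k)\to\infty$, and fix the bandwidths $b_n$. We construct a stationary sequence without ties, with $\beta_X\le\eta$, for which the rejection probability of the studentized test has upper limit at least $1/2$.

Let $X_i=Z_i+1\{i\in\mathcal C\}$. Here the $Z_i$ are i.i.d. uniform on $(0,1)$, and $\mathcal C\subset\mathbb Z$ is an independent, stationary, finitely dependent random set with $\mathbb P(0\in\mathcal C)<1$. Conditioning on $\mathcal C$ shows that $\sigma^2>0$. Hence $\sqrt nU_n(X)$ is tight and $\hat\sigma_n^2(X)\to\sigma^2$ in probability.

Fix $J$ and put $L=\lfloor\sqrt n\rfloor$. Independently for each $t$, with probability $J/n$, add the run $\{t+1,\dots,t+L\}$ to $\mathcal C$. Call the new sequence $X'$. The set $\mathcal N$ of sites in $[n]$ covered by new runs has size $O_P(\sqrt n)$. So $\hat F_n$ changes uniformly by $O_P(n^{-1/2})$, and $\hat\sigma_n^2$ changes by $O_P(b_n/\sqrt n)=o_P(1)$.

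By the Glivenko–Cantelli theorem, uniformly in $i\in[n]$ and $y\in\mathbb R$,

$$\sum_{j=1}^n\operatorname{sgn}(i-j)\operatorname{sgn}(y-X_j)=(2i-n)(2F(y)-1)+o_P(n).$$

There are only $O_P(n)$ pairs within $\mathcal N$, so

$$\sqrt n\{U_n(X')-U_n(X)\}=\frac4{\sqrt n}\sum_{i\in\mathcal N}\Big(\frac{2i}n-1\Big)\{F(Z_i+1)-F(X_i)\}+o_P(1).$$

Put $\kappa=\mathbb E[F(Z_0+1)-F(X_0)]>0$. By the law of large numbers within each run, the right side converges in law to $4\kappa$ times a sum of Poisson$(J)$ many independent uniform variables on $(-1,1)$. As $J\to\infty$, this limit exceeds any given constant with probability tending to $1/2$. Without ties, the critical value of the test is nonrandom and tends to $z$. Thus, given $\epsilon>0$, some $J$ makes the rejection probability under $X'$ at least $1/2-\epsilon$ for all large $n$.

Start from $\mathcal C=\emptyset$ and repeat this step with $\epsilon=2^{-k}$ and parameters $J_k,n_k,L_k$. Stage $k$ covers a given site with probability at most $q_k=J_k/L_k$. With $n_0=1$, choose $n_k>n_{k-1}$ so large that $q_k\le2^{-k-1}\min\{1/n_{k-1},\eta(L_k)\}$. The stages after $k$ alter the first $n_k$ observations with probability at most $2^{-k}$, which gives the claim on the rejection probability. Erasing the runs with $t\le0$ and using Remark 1.1 gives $\beta_X(m)\le2\sum_{k:L_k\ge m}q_k\le\eta(m)$. ∎

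The natural alternative is to permute long blocks.

**Definition 2.1.** For $K\ge2$ and $n\ge K^2$, put

$$g=\lfloor n/K^2\rfloor,\qquad \ell=\lfloor n/K\rfloor-g,\qquad B_a=(a-1)(\ell+g)+[\ell]\quad(a\in[K]).$$

Let $\mathbf X_a=(X_i)_{i\in B_a}$, with order statistics $X_{a,(1)}\le\dots\le X_{a,(\ell)}$. A *design* is a set $\mathcal D\subset[\ell]^2$ invariant under $(r,s)\mapsto(s,r)$. For $a\ne b$ and a permutation $\pi$ of $[K]$, let

$$W_{ab}=\sum_{(r,s)\in\mathcal D}\operatorname{sgn}(X_{b,(s)}-X_{a,(r)})=-W_{ba},\qquad S(\pi)=\sum_{a<b}W_{\pi(a)\pi(b)}.$$

With $\zeta$ an independent uniform variable on $(0,1)$, define $T$ by

$$\Phi(T)=\frac{\#\{\pi:S(\pi)<S(\mathrm{id})\}+\zeta\,\#\{\pi:S(\pi)=S(\mathrm{id})\}}{K!}.$$

The associated test rejects when $T>z$.

Passing from $S$ to $T$ is a form of prepivoting (Beran, 1988), and $\zeta$ is the usual randomization at the critical value. For the *complete* design $[\ell]^2$, $S(\mathrm{id})$ is the part of the Mann–Kendall sum that comes from pairs in different blocks.

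**Lemma 2.1.** *For every design, $T\sim N(0,1)$ if the blocks are exchangeable. For every stationary sequence,*

$$\sup_t|\mathbb P(T\le t)-\Phi(t)|\le(K-1)\beta_X(g).$$

*If $K!\ge1/\alpha$, the test rejects whenever $W_{ab}>0$ for all $a<b$.*

*Proof.* Reordering the blocks leaves the multiset $\{S(\pi)\}$ unchanged. After a uniform random reordering, $S(\mathrm{id})$ is a uniform draw from this multiset, and $\Phi(T)$ is its randomized probability integral transform. This proves the first claim. Detaching the blocks one at a time shows that their joint law is within $(K-1)\beta_X(g)$ of that of i.i.d. blocks, which proves the second. In the last case the identity is the unique maximizer of $S$, so $\Phi(T)>1-1/K!$. ∎

For the complete design, $\beta_X$ cannot be replaced by any function of $\alpha_X$ that tends to zero with it.

**Example 2.2** (Failure of block permutation). Fix $K$ with $K!\ge1/\alpha$. We construct a stationary strongly mixing sequence for which the rejection probability with the complete design has upper limit 1.

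*One stage.* Let $X$ be stationary and finitely dependent, with uniform marginals on $(0,1)$. Fix an integer $J$ and put $L=2\lfloor n^{4/5}\rfloor$. Take an independent Poisson process of *points* $(t,x)\in\mathbb Z\times(0,1)$ with intensity $J^2/n$. Each point, independently with probability $1/J$, has an *echo* $(t+s,x)$, where $s$ is uniform on $[n]$.

A point or echo at time $t$ overwrites the run $X_{t+1},\dots,X_{t+L}$. A point writes $x,1-x,x,1-x,\dots$, and an echo writes the same values plus $1/n$, modulo 1. Overlaps are settled by independent uniform priorities. The new sequence is stationary and finitely dependent, and has uniform marginals.

The number of runs meeting $[n]$ is $O_P(1)$. With probability tending to 1, they are disjoint, each lies inside or outside each block, and the numbers $0$, $1$, $x$, $1-x$ for the points involved are more than $1/n$ apart. Condition on such runs, and split $W_{ab}$, $a<b$, into three parts.

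- *Pairs with neither site overwritten.* For large $n$ each sign has mean zero and is independent of all but $O(n)$ others. The total is $O_P(n^{3/2})$.
- *Pairs with one site overwritten.* The two values of a run sum to $1+O(1/n)$. So a given run and a given untouched site contribute a term bounded by $L$ with mean $O(L/n)$. By finite dependence the total is $O_P(L\sqrt n)$.
- *Pairs with both sites overwritten.* Two unrelated runs contribute zero, by symmetry about $1/2$. A point in $B_a$ with its echo in $B_b$ contributes $L^2/2$.

The number of such links from $B_a$ to $B_b$ is asymptotically Poisson with mean $J\lim(\ell/n)^2\ge J/(4K^2)$. Since $L^2/n^{3/2}\to\infty$, Lemma 2.1 shows that the rejection probability has lower limit at least $1-K^2e^{-J/(4K^2)}$.

*Iteration.* Start from an i.i.d. sequence, called stage 0, and at stage $k$ use $J=k$ and $n=n_k$. A given site is overwritten at this stage with probability at most $q_k=2k^2L_k/n_k$. Choose $n_k>n_{k-1}$ so large that $n_{k-1}q_k\le2^{-k}$ and the preceding lower bound holds within $1/k$. Each site is then overwritten finitely often. The limit sequence is stationary, and its rejection probability at $n_k$ tends to 1.

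*Mixing.* Fix $m\ge1$. Let $\rho_k$ be the maximal correlation between the runs of stage $k$ with $t\le0$ and those with $t>m/2$, priorities included. It is zero if $n_k\le m/2$, and so is the corresponding quantity for stage 0. We claim that $\rho_k\le k^{-1/2}$ in general, by the argument known for partial sums (Dembo, Kagan and Shepp, 2001).

Among the points with $t\le0$, let $\Pi_1$ consist of those with an echo after time 0, and $\Pi_2$ of those with no echo. The past sees these two processes only through $\Pi_1+\Pi_2$. The intensity of $\Pi_2$ is at least $k-1$ times that of $\Pi_1$. So $\Pi_1+\Pi_2$ can be written as a sum of $k$ i.i.d. processes, the first being $\Pi_1$, and an independent remainder. The projections of a centered function $h$ of the past on these $k$ processes are orthogonal and have equal variance. Hence $\operatorname{Var}\mathbb E[h\mid\Pi_1]\le\operatorname{Var}(h)/k$. Past and future are conditionally independent given $\Pi_1$, which proves the claim.

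For independent pairs of σ-fields, the maximal correlation of the joins is the supremum of the individual ones (the Csáki–Fischer theorem; see Bradley, 2005, Section 5). Erasing all runs with $t\le m/2$ changes $(X_i)_{i\ge m}$ only if one of them covers $m$. Therefore

$$\alpha_X(m)\le\sup_{k:\,n_k>m/2}k^{-1/2}+2\sum_{k:\,L_k\ge m/2}q_k\longrightarrow0.\qquad∎$$

## 3 Testing for global trend under strong mixing

### 3.1 The thinned Mann–Kendall statistic

The complete design makes $\ell^2$ comparisons between two blocks. We keep a number of them that depends only on $K$.

**Definition 3.1.** Put $N=K^4$, $d=\lceil\sqrt\ell/K\rceil$ and $r_j=\lfloor j\ell/N\rfloor$. The *thinned design* is

$$\mathcal D=\{(r_j-kd,\ r_j+kd):\ 1\le j<N,\ |k|\le K^2\}\cap[\ell]^2.$$

The *thinned Mann–Kendall statistic* $T_{n,K}$ is the statistic $T$ of Definition 2.1 for this design.

It depends on the data only through their ranks, and it uses at most $\binom K2K^4(2K^2+1)\le K^8$ comparisons.

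**Theorem 3.1.** *For any data, with or without ties, the distribution of $T_{n,K}$ over $\zeta$ and all $n!$ permutations of the data is exactly $N(0,1)$. So the permutation test based on $T_{n,K}$ rejects when $T_{n,K}>z$, and it has exact level $\alpha$ for exchangeable data.*

*Proof.* After a uniform permutation of the data the blocks are exchangeable. Apply Lemma 2.1. ∎

### 3.2 Asymptotic distribution of the thinned statistic

A *comparison* is a function of the blocks of the form $\operatorname{sgn}(f'(\mathbf X_b)-f(\mathbf X_a))$, with $a\ne b$ and $f,f'$ real and measurable. Let $\mathbf X_1^*,\dots,\mathbf X_K^*$ be independent copies of $\mathbf X_1$. The proof of the next lemma uses the classical dyadic splitting of a triangle, familiar from Kwapień and Pełczyński (1970).

**Lemma 3.1.** *Let $X$ be stationary, and let $\delta\in(0,1/4]$ satisfy $\alpha_X(g)\le\delta$. The joint laws of any $p$ comparisons under $(\mathbf X_a)$ and under $(\mathbf X_a^*)$ differ in total variation by at most $4K\delta\,(6\log(1/\delta))^p$.*

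*Proof.* Say that a function of the blocks has *weight* at most $w$ if it is a finite sum $\sum_i\lambda_i\prod_ah_{ia}(\mathbf x_a)$ with $|h_{ia}|\le1$ and $\sum_i|\lambda_i|\le w$. Weight is subadditive and submultiplicative. By $K-1$ applications of (1.1), the expectations of such a function under the two laws differ by at most $4(K-1)\delta w$. If it involves only two blocks, they differ by at most $4\delta w$.

Let $(E_i)$ and $(E_i')$ each be a finite family of disjoint sets, and let $\epsilon_i$ be independent random signs. Then

$$\sum_i1_{E_i}(\mathbf x_a)1_{E_i'}(\mathbf x_b)=\mathbb E_\epsilon\Big[\sum_i\epsilon_i1_{E_i}(\mathbf x_a)\sum_i\epsilon_i1_{E_i'}(\mathbf x_b)\Big].\tag{3.1}$$

So the left side has weight at most 1, however many sets there are.

Put $H=\lceil\log_2(1/\delta)\rceil\ge2$, and consider one comparison $\operatorname{sgn}(y'-y)$. The quantiles of $y'$ at levels $i2^{1-H}$, $1\le i<2^{H-1}$, cut the line into fewer than $2^H$ cells, namely single points and open intervals. Each open interval has probability at most $2^{1-H}\le2\delta$ under the law of $y'$. Number the cells in increasing order by a map $q:\mathbb R\to\{0,\dots,2^H-1\}$.

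The rounded comparison $\operatorname{sgn}(q(y')-q(y))$ differs from the original only if $y$ and $y'$ lie in the same open interval. For independent blocks this event has probability at most $2\delta$. Its indicator has the form (3.1), so for the true blocks its probability is at most $6\delta$.

The indicator of $q(y)=q(y')$ also has the form (3.1). Split the event $q(y)<q(y')$ according to the first binary digit at which the two numbers differ. Each of the $H$ pieces has the form (3.1), indexed by the common prefix. The same holds for $q(y)>q(y')$. Hence the indicators of the three outcomes have total weight at most $2H+1$, and any event determined by the $p$ rounded comparisons has weight at most $(2H+1)^p$.

The total variation distance is therefore at most

$$8p\delta+4(K-1)\delta(2H+1)^p\le4K\delta(2H+1)^p,$$

and $2H+1\le6\log(1/\delta)$. ∎

**Theorem 3.2.** *For every stationary sequence, all $K\ge2$ and $n\ge K^2$, and every $\delta\in(0,1/4]$ with $\alpha_X(\lfloor n/K^2\rfloor)\le\delta$,*

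$$\sup_t|\mathbb P(T_{n,K}\le t)-\Phi(t)|\le4K\delta\,\big(6\log(1/\delta)\big)^{K^8}.$$

*Proof.* The statistic is a function of $\zeta$ and at most $K^8$ comparisons. It is standard normal under $(\mathbf X_a^*)$ by Lemma 2.1. Apply Lemma 3.1. ∎

### 3.3 Comparison with the studentized test

We now show that thinning retains the information in $U_n$. Consider the condition

$$F\text{ is continuous},\qquad A:=1+8\sum_{k\ge1}\alpha_X(k)<\infty,\qquad\sigma^2>0.\tag{S}$$

The assumptions of Romano and Tirlea imply (S), since a mixing sequence visits any atom of $F$ more than once.

Under (S), the variables $\xi_i=F(X_i)$ are uniform and almost surely have the same ranks as the $X_i$. For $I\subset[n]$, define the signed measure $\nu_I=\sum_{i\in I}\delta_{\xi_i}-|I|\,\mathrm{Leb}$ on $(0,1]$. For $|h|\le1$, real $c_i$ and disjoint sets $E_j$,

$$\operatorname{Var}\sum_ic_ih(\xi_i)\le A\sum_ic_i^2,\qquad\sum_j\mathbb E\,\nu_I(E_j)^2\le A|I|.\tag{3.2}$$

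The first bound follows from (1.1). The second follows from the first by taking $h=\sum_j\epsilon_j1_{E_j}$ and averaging over the signs.

The next lemma is the linearization of Hoeffding (1948), in the form used by Romano and Tirlea, under our weaker condition. Put

$$t_i=\frac{2i-n-1}{n-1},\qquad\Lambda_n=\frac2{\sqrt n}\sum_{i=1}^nt_iV_i.$$

**Lemma 3.2.** *Under (S), $\mathbb E|\sqrt nU_n-\Lambda_n|\le CA(\log n)^2/\sqrt n$.*

*Proof.* For $I,J\subset[n]$, let

$$R(I,J)=\sum_{i\in I,\,j\in J}\{\operatorname{sgn}(\xi_j-\xi_i)-(V_j-V_i)\}=\iint\operatorname{sgn}(v-u)\,\nu_I(du)\,\nu_J(dv).$$

Let $\mathcal P_h$ be the partition of $(0,1]$ into $2^h$ equal intervals, and put $H=\lceil\log_2n\rceil$. By Cauchy–Schwarz, the pairs $(u,v)$ first separated by $\mathcal P_h$ contribute at most

$$\Big(\sum_{E\in\mathcal P_h}\nu_I(E)^2\Big)^{1/2}\Big(\sum_{E\in\mathcal P_h}\nu_J(E)^2\Big)^{1/2}$$

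in absolute value. By (3.2), this has mean at most $A\sqrt{|I||J|}$.

The pairs not separated by $\mathcal P_H$ contribute at most $\sum_{E\in\mathcal P_H}|\nu_I|(E)\,|\nu_J|(E)$. We have $|\nu_I|(E)=\nu_I(E)+2^{1-H}|I|$ and $\sum_E\nu_I(E)=0$, so $\mathbb E\sum_E|\nu_I|(E)^2\le(A+4)|I|$. Altogether $\mathbb E|R(I,J)|\le CA\sqrt{|I||J|}\log n$.

Repeated halving of $[n]$ splits $\{(i,j):i<j\}$ into $H$ generations of rectangles $I\times J$, with $\sum\sqrt{|I||J|}\le n$ in each generation. Sum the bounds, and use $\sum_{i<j}(V_j-V_i)=(n-1)\sum_it_iV_i$. ∎

The thinned sums have a similar linearization. Its proof is a quantile representation of the type of Bahadur (1966), with the remainder averaged over the quantile levels. Put $Y_a=\sum_{i\in B_a}V_i$.

**Lemma 3.3.** *Assume (S) and $\ell>256K^{10}$. For the thinned design and $a\ne b$,*

$$\mathbb E\Big|\frac{2d}NW_{ab}-(Y_b-Y_a)\Big|\le\frac{CA\sqrt\ell}K.$$

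*Proof.* Put $w=K^2d$, $u_j=j/N$ and $\nu_a(u)=\nu_{B_a}((0,u])$. Then $d\le2\sqrt\ell/K$ and $K\sqrt\ell\le w<\ell/(8N)$. So the pairs in Definition 3.1 are distinct and all lie in $[\ell]^2$, and the intervals $I_j=[u_j-4w/\ell,\,u_j+4w/\ell]$ are disjoint subsets of $(0,1)$.

Let $\omega_{aj}=\sup_{u\in I_j}|\nu_a(u)-\nu_a(u_j)|$. Since $\nu_a(u)+\ell u$ is nondecreasing,

$$\omega_{aj}\le d+\max_{|k|\le4K^2}|\nu_a(u_j+kd/\ell)-\nu_a(u_j)|.$$

For each of the $8K^2$ nonzero values of $k$, apply (3.2) to the disjoint intervals indexed by $j$. Cauchy–Schwarz then gives

$$\frac1N\sum_j\mathbb E\,\omega_{aj}\le d+\Big(\frac{8K^2A\ell}N\Big)^{1/2}\le\frac{5\sqrt{A\ell}}K.\tag{3.3}$$

Define

$$\Gamma_j=d\sum_{|k|\le K^2}\operatorname{sgn}\big(\xi_{b,(r_j+kd)}-\xi_{a,(r_j-kd)}\big),\qquad\Delta_j=\nu_a(u_j)-\nu_b(u_j),$$

so that $dW_{ab}=\sum_j\Gamma_j$. We claim that

$$|\Gamma_j-\Delta_j|\le7d+5(\omega_{aj}+\omega_{bj})+\frac5w\{\nu_a(u_j)^2+\nu_b(u_j)^2\}.\tag{3.4}$$

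Let $M=\max\{|\nu_a(u_j)|,|\nu_b(u_j)|\}$. The left side of (3.4) is at most $3w+2M$. This proves the claim if $M>w$, and also if $M\le w$ and one of $\omega_{aj},\omega_{bj}$ exceeds $w$.

Suppose then that $M,\omega_{aj},\omega_{bj}\le w$. For $|r-r_j|\le w$, the points $u_\pm=\{r-\nu_a(u_j)\pm(\omega_{aj}+1)\}/\ell$ lie in $I_j$. Block $a$ therefore has at least $r$ of its $\xi_i$ in $(0,u_+]$ and fewer than $r$ in $(0,u_-]$. Thus

$$|\ell\xi_{a,(r)}-r+\nu_a(u_j)|\le\omega_{aj}+1,$$

and the same holds for $b$. With $\Omega=\omega_{aj}+\omega_{bj}+2$, the $k$th sign in $\Gamma_j$ equals $\operatorname{sgn}(2kd+\Delta_j)$ unless $|2kd+\Delta_j|\le\Omega$. There are at most $\Omega/d+1$ such exceptions. Since $|\Delta_j|\le2K^2d$, the sum $\sum_{|k|\le K^2}\operatorname{sgn}(2kd+\Delta_j)$ is within 1 of $\Delta_j/d$. Hence $|\Gamma_j-\Delta_j|\le2\Omega+3d$, which proves (3.4).

By (3.2)–(3.4), $N^{-1}\sum_j\mathbb E|\Gamma_j-\Delta_j|\le CA\sqrt\ell/K$. Finally,

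$$\frac1N\sum_j\nu_a(u_j)+\frac{Y_a}2=\sum_{i\in B_a}\{h(\xi_i)-\mathbb Eh(\xi_i)\},\qquad h(u)=u-\frac{\lceil Nu\rceil}N.$$

As $|h|\le1/N$, this has $L^2$ norm at most $\sqrt{A\ell}/N$. Subtracting the same identity for $b$ completes the proof. ∎

**Theorem 3.3.** *Assume (S). For fixed $K$,*

$$\limsup_{n\to\infty}\mathbb E\big|\Phi(T_{n,K})-\Phi(\sqrt nU_n/\sigma)\big|\le\frac{CA}{\sigma\sqrt K}.$$

*If $K_n\to\infty$ and $K_n=o(n^{1/11})$, then $T_{n,K_n}-\sqrt nU_n/\sigma\to0$ in probability.*

*Proof.* In both regimes $g\to\infty$, and eventually $\ell>256K^{10}$. Let $\tau^2=3\sigma^2/4\le A$ be the long-run variance of $(V_i)$. Put

$$G_a=\frac{Y_a}{\tau\sqrt\ell},\qquad s^2=\frac{K(K^2-1)}3,\qquad c_a=\frac{2a-K-1}s,\qquad Q(\pi)=\sum_ac_aG_{\pi(a)}.$$

Then $\sum c_a=0$, $\sum c_a^2=1$ and $|c_a|\le\sqrt{3/K}$. Also $\sum_{a<b}(Y_{\pi(b)}-Y_{\pi(a)})=s\tau\sqrt\ell\,Q(\pi)$. Summing Lemma 3.3 over pairs of blocks gives

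$$\mathbb E\,e\le\frac{CA}{\sigma\sqrt K},\qquad\text{where }e=\max_\pi\Big|\frac{2d\,S(\pi)}{Ns\tau\sqrt\ell}-Q(\pi)\Big|.\tag{3.5}$$

Let $\rho$ be the Kolmogorov distance between $\Phi$ and the law of $Q(\pi)$ for uniform $\pi$, given the data. By Definition 2.1, $\Phi(T_{n,K})$ lies between the proportion of $\pi$ with $Q(\pi)<Q(\mathrm{id})-2e$ and the proportion with $Q(\pi)\le Q(\mathrm{id})+2e$. Therefore

$$|\Phi(T_{n,K})-\Phi(Q(\mathrm{id}))|\le\rho+e.\tag{3.6}$$

Next, $\Lambda_n/\sigma=\sqrt{3/n}\,\tau^{-1}\sum_it_iV_i$. The variable $Q(\mathrm{id})$ has the same form, with $t_i$ replaced by $c_a\sqrt{n/(3\ell)}$ on $B_a$ and by zero outside the blocks. The two sets of weights differ by at most $C/K$ on the blocks, and at most $2n/K$ indices lie outside the blocks. By (3.2) and Lemma 3.2,

$$\mathbb E|Q(\mathrm{id})-\sqrt nU_n/\sigma|\le\frac{C\sqrt A}{\sigma\sqrt K}+o(1).\tag{3.7}$$

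To bound $\rho$, we use the theorem of Bolthausen (1984). If a $K\times K$ array $(x_{ab})$ has zero row and column sums and $\sum x_{ab}^2=K-1$, then $\sum_ax_{a\pi(a)}$ is within $CK^{-1}\sum|x_{ab}|^3$ of $\Phi$ in Kolmogorov distance. Let $\bar G$ be the mean of the $G_a$ and $v^2=\sum_a(G_a-\bar G)^2/(K-1)$. When $|v^2-1|\le1/2$, take $x_{ab}=c_a(G_b-\bar G)/v$. This gives

$$\rho\le\min\Big\{1,\ C|v^2-1|+CK^{-3/2}\sum_a|G_a|^3\Big\},\tag{3.8}$$

and the bound is trivial otherwise.

A bounded stationary sequence with summable strong mixing coefficients and positive long-run variance satisfies the central limit theorem (Ibragimov, 1962). So $G_1\to N(0,1)$ in law. As also $\mathbb EG_1^2\to1$, the variables $G_1^2$ are uniformly integrable.

For fixed $K$, (1.1) shows that $(G_a)$ converges in law to $K$ independent standard normal variables. The right side of (3.8) is bounded and continuous in $(G_a)$, so $\limsup\mathbb E\rho\le C/\sqrt K$. Since $\tau\le A$, the first claim follows from (3.5)–(3.7).

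Now let $K=K_n\to\infty$. For each $M$, the average of $\min(G_a^2,M)$ has variance at most $M^2\{1/K+4\alpha_X(g)\}\to0$. Uniform integrability then gives $K^{-1}\sum G_a^2\to1$ and $\max_a|G_a|/\sqrt K\to0$ in probability. Also $\bar G\to0$ in probability by (3.2). Hence $\rho\to0$ in probability, and (3.5)–(3.7) give $\Phi(T_{n,K_n})-\Phi(\sqrt nU_n/\sigma)\to0$ in probability. The second claim follows because $\sqrt nU_n$ is tight. ∎

Combining these results gives the main theorem.

**Theorem 3.4.** *The statistic $T_{n,K}$ has permutation distribution $N(0,1)$, and the test that rejects when $T_{n,K}>z$ is exact for exchangeable data. In addition, the following hold.*

*(i) Fix $K\ge2$. For every stationary sequence with $\alpha_X(k)\to0$,*

$$T_{n,K}\xrightarrow{d}N(0,1)\qquad\text{and}\qquad\mathbb P(T_{n,K}>z)\to\alpha.$$

*For any $\gamma>0$, the level error is $O(n^{-\gamma}(\log n)^{K^8})$ if $\alpha_X(k)=O(k^{-\gamma})$, and $O(n^{-\gamma})$ if $\beta_X(k)=O(k^{-\gamma})$. Under (S), the probability that the test disagrees with $1\{\sqrt nU_n>\sigma z\}$ has upper limit at most $C(A/\sigma)^{1/2}K^{-1/4}$.*

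*(ii) Let $\eta(k)\to0$ be any positive sequence. For large $n$, put*

$$\delta_n=\max\{\eta(\lfloor\sqrt n\rfloor),\,n^{-1/2}\},\qquad K_n=\big\lfloor(\log(1/\delta_n))^{1/9}\big\rfloor.$$

*Then $T_{n,K_n}\xrightarrow{d}N(0,1)$ uniformly over all stationary sequences with $\alpha_X\le\eta$. For every stationary sequence satisfying (S), the same limit holds and*

$$T_{n,K_n}-\sqrt nU_n/\sigma\xrightarrow{p}0.$$

*Proof.* The opening statement is Theorem 3.1. In (i), the limit and the error rates follow from Theorem 3.2 and Lemma 2.1. If the two tests disagree, then for any $\epsilon>0$ either $|\Phi(T_{n,K})-(1-\alpha)|\le\epsilon$ or $|\Phi(T_{n,K})-\Phi(\sqrt nU_n/\sigma)|>\epsilon$. By Theorem 3.3 the upper limit is at most $2\epsilon+CA/(\epsilon\sigma\sqrt K)$, and we minimize over $\epsilon$.

In (ii), $K_n\to\infty$ and $K_n\le(\log n)^{1/9}$, so $g\ge\lfloor\sqrt n\rfloor$ for large $n$. Thus $\alpha_X(g)\le\delta_n$ whenever $\alpha_X\le\eta$. The same holds eventually under (S), since $k\alpha_X(k)\to0$. The bound of Theorem 3.2 is then

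$$4K_n\delta_n\exp\{K_n^8\log(6\log(1/\delta_n))\}=\delta_n^{1-o(1)}\to0.$$

The last claim is Theorem 3.3. ∎

**Remark 3.1.** Under the assumptions of Romano and Tirlea, (ii) gives $T_{n,K_n}-\sqrt nU_n/\hat\sigma_n\to0$ in probability. This persists under every contiguous sequence of alternatives, so the two tests have the same limiting local power. Part (i) applies in particular to the sequences of Examples 2.1 and 2.2.

The test with fixed $K$ also detects linear trends at the usual rate.

**Corollary 3.1.** *Fix $K$ with $K!\ge1/\alpha$. Let $X$ be stationary and strongly mixing, with a positive continuous marginal density. For the data $X_i+h_ni/n$, the power tends to 1 if $h_n=h>0$. If $\sum_k\alpha_X(k)<\infty$, it tends to 1 whenever $\sqrt n\,h_n\to\infty$.*

*Proof.* By (1.1) and Chebyshev's inequality, each of the finitely many differences $X_{a,(r_j+kd)}-F^{-1}(j/N)$ is $o_P(1)$, and is $O_P(n^{-1/2})$ under summability. The trend on a later block exceeds that on an earlier one by at least $h_ng/n$. So, with probability tending to 1, every comparison in $W_{ab}$ equals 1 for $a<b$. Apply Lemma 2.1. ∎

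## 4 Limits on tests of trend

In this section a test is a measurable map $\phi_n:\mathbb R^n\to[0,1]$. It is *location invariant* if it is unchanged when a constant is added to all observations, as every rank test is.

### 4.1 The error in the level

Let $Z_i$ be i.i.d. standard normal variables.

**Theorem 4.1.** *Let $\phi_n$ be location invariant, with $\mathbb E\phi_n(Z)=\alpha$ and $\mathbb E\phi_n((Z_i+\theta i)_{i\le n})\ge\alpha+c$ for some $\theta$ and some $c>0$. Put $L=\lceil8n/c\rceil$. For each $\epsilon\in(0,c/4]$ there is a stationary sequence with $\beta_X(k)\le\epsilon1\{k<L\}$ and $\mathbb E\phi_n(X)\ge\alpha+c\epsilon/4$.*

*Proof.* Put $x=n/L$ and $y=\epsilon/2$, both at most $c/8$. Mark each integer independently with probability $y/L$. Let $D_i$ be the distance from $i$ to the last mark at or before $i$, and set $X_i=Z_i+\theta D_i1\{D_i<L\}$. Then $\beta_X(L)=0$. Erasing the marks at times $\le0$ changes $(X_i)_{i\ge1}$ with probability at most $y$, so $\beta_X\le\epsilon$.

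The sample depends on the marks in $[2-L,n]$. With probability at least $1-y(1+x)$ there are none, and the sample is $Z$. With probability at least $y(1-x)(1-2y)$ there is exactly one and it lies in $[n-L+1,1]$. The sample is then $Z_i+\theta i$ plus a constant. Hence

$$\mathbb E\phi_n(X)-\alpha\ge y\{(\alpha+c)(1-x)(1-2y)-\alpha(1+x)\}\ge y(c-2x-2y)\ge cy/2.\qquad∎$$

Take $\epsilon=L^{-\gamma}$. Over the class $\beta_X(k)\le k^{-\gamma}$, exact invariant tests with power at least $\alpha+c$ must then have worst-case level error at least of order $n^{-\gamma}$. So the rates in Theorem 3.4(i) are optimal under β-mixing, and optimal up to logarithms under strong mixing.

### 4.2 A rate must be prescribed

No single test has both the validity in part (i) of Theorem 3.4 and the equivalence in part (ii).

**Theorem 4.2.** *Suppose that $\phi_n-1\{\sqrt nU_n>\sigma z\}\to0$ in probability for every finitely dependent stationary Gaussian sequence satisfying (S). Then $\limsup_n\mathbb E\phi_n(X)\ge1/2$ for some absolutely regular stationary Gaussian sequence $X$.*

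*Proof.* Let $P_f$ be the centered Gaussian law with covariances $(2\pi)^{-1}\int_{-\pi}^\pi e^{\mathrm ik\lambda}f(\lambda)\,d\lambda$. For a periodic function $h$, put $\|h\|^2=\sum_k(1+|k|)|\hat h(k)|^2$. We use the fact that $P_f$ is absolutely regular if $\|\log f\|<\infty$ (Ibragimov and Rozanov, 1978, Chapter IV; see also Bradley, 2005, Section 7).

Let $\mathcal T$ be the set of strictly positive even trigonometric polynomials. For $f\in\mathcal T$, the law $P_f$ is finitely dependent. It satisfies (S), because $f(0)>0$ and the first Hermite component of $V_i$ is a positive multiple of $X_i$.

We claim that, given $f\in\mathcal T$ and $\epsilon>0$, there are arbitrarily large $n$ and $f'\in\mathcal T$ with

$$f'\ge f,\qquad\int(f'-f)<\epsilon,\qquad\|\log f'-\log f\|<\epsilon,\qquad\mathbb E_{f'}\phi_n>\tfrac12-\epsilon.\tag{4.1}$$

For any $B>0$ there is a smooth, even, compactly supported $\psi\ge0$ with $\psi=B$ on $[-1,1]$ and $\int|t||\hat\psi(t)|^2dt<\epsilon^2$. To see this, take a smooth even cutoff $\chi\ge0$ equal to 1 on $[-1,1]$. Its dilates $\chi(\cdot/R)$ all have the same value of this quadratic form, and the inner product of two dilates tends to zero as the ratio of their scales grows. So $B$ times the average of many widely spaced dilates with $R\ge1$ will do.

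Put $f_n(\lambda)=f(\lambda)e^{\psi(n\lambda)}$ on $[-\pi,\pi]$. Then $\int(f_n-f)=O(1/n)$. By convergence of Riemann sums, $\|\log f_n-\log f\|<\epsilon$ for large $n$.

A sequence with law $P_{f_n}$ can be written $X+\mu$, where $X\sim P_f$ and $\mu$ is an independent centered Gaussian sequence with $\mathbb E\mu_i^2=O(1/n)$. By convexity, the Kullback–Leibler divergence of its first $n$ coordinates from those of $X$ is at most $n\mathbb E\mu_1^2/(2\min f)=O(1)$. Its laws are therefore contiguous to those of $X$. Thus $\phi_n-1\{\sqrt nU_n>\sigma z\}$ and $\sqrt nU_n-\Lambda_n$ tend to zero in probability under $P_{f_n}$ too, where $\sigma$, $F$ and the function $\Lambda_n$ are those of $P_f$.

Taylor's formula gives

$$\Lambda_n(X+\mu)=\Lambda_n(X)+\frac{4\,\mathbb EF'(X_0)}{\sqrt n}\sum_jt_j\mu_j+o_P(1).$$

Indeed, the quadratic remainder is $O(n^{-1/2}\sum\mu_j^2)$, and replacing $F'(X_j)$ by its mean costs a term with conditional variance $O(n^{-1}\sum\mu_j^2)$. The first term on the right has variance at most $4A$. The second is centered normal, and

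$$\operatorname{Var}\Big(\frac1{\sqrt n}\sum_jt_j\mu_j\Big)\ge\frac{(e^B-1)\min f}{2\pi}\int_{-1}^1\Big|\frac1n\sum_jt_je^{\mathrm ijs/n}\Big|^2ds.$$

The integral has a positive limit. Taking $B$ large, we get $\mathbb E_{f_n}\phi_n>1/2-\epsilon$ for all large $n$. Fix such an $n$ and replace $f_n-f$ by a Fejér mean of high order. These means are nonnegative and converge in $C^1$, which gives (4.1).

Start from $f^{(0)}=1$ and apply (4.1) repeatedly with $\epsilon_k\le2^{-k}$, obtaining $f^{(k)}$ and increasing $n_k$. The $f^{(k)}$ increase to an integrable function $f$ with $\|\log f\|\le1$, so $P_f$ is absolutely regular. A nondegenerate Gaussian law is continuous in total variation as a function of its covariance matrix. We can therefore take the later $\epsilon_j$ so small that the laws of the first $n_k$ coordinates under $f$ and $f^{(k)}$ differ by at most $2^{-k}$. Then $\mathbb E_f\phi_{n_k}\ge1/2-2^{1-k}$. ∎

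### 4.3 Ergodicity is not enough

Theorem 3.4(i) and Corollary 3.1 give a consistent test that is valid for all strongly mixing sequences. For ergodic sequences there is no such invariant test.

**Theorem 4.3.** *Let $\phi_n$ be location invariant. Suppose that its power against $X_i+hi/n$ tends to 1 for every $h>0$ and every finitely dependent stationary $X$ with a positive continuous marginal density. Then $\limsup_n\mathbb E\phi_n(X)=1$ for some stationary ergodic sequence $X$.*

*Proof.* Let $X$ be the sum of the Gaussian white noise $Z$ and an independent, bounded, finitely dependent stationary sequence. Given $\epsilon\in(0,1/2]$, mark each integer independently with probability $\epsilon/n$. Define $D_i$ as in the proof of Theorem 4.1, and set

$$X_i'=X_i+\min\{\epsilon^3D_i/n,\ \epsilon\}.$$

Then $X'$ has the same form as $X$. With probability at least $1-\epsilon-e^{\epsilon-1/\epsilon}\ge1-2\epsilon$, there is no mark in $[n]$ and $D_0\le n/\epsilon^2-n$. On that event the sample is $X_i+\epsilon^3i/n$ plus a constant. Hence $\mathbb E\phi_n(X')\ge1-3\epsilon$ for large $n$.

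Start from $Z$ and repeat this step with $\epsilon_k=2^{-k}/n_{k-1}$, where $n_0=1$ and the $n_k$ increase. The stages after $k$ shift each coordinate by at most $2^{-k}/n_k$. Conditionally on all the marks the sample is shifted Gaussian white noise, so these stages change the law of the first $n_k$ coordinates by at most $2^{-k}$. Thus $\mathbb E\phi_{n_k}\to1$ for the limit sequence. That sequence is a stationary function of an i.i.d. sequence, so it is ergodic. ∎

## 5 Conclusions

A permutation test for monotone trend needs neither a mixing rate nor a central limit theorem to be asymptotically valid. Strong mixing suffices if the blocks are compared through boundedly many order statistics. Prescribing any rate allows the number of comparisons to grow, and this recovers the local power of the studentized Mann–Kendall test. Without a prescribed rate that test can be approximated but not matched, and under ergodicity alone no valid invariant test is consistent.

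The thinned design was chosen to keep the proofs short. Its constants, including the exponent $K^8$, are not tuned for practice, and we make no claim about power in small samples. We do not know the best power of the logarithm in Theorem 3.2, or whether a test valid for all strongly mixing sequences can approximate the studentized test with a bound free of $A/\sigma$.

## References

Bahadur, R. R. (1966). A note on quantiles in large samples. *Ann. Math. Statist.* 37, 577–580.

Barber, R. F. and Pananjady, A. (2025). Predictive inference for time series: why is split conformal effective despite temporal dependence? arXiv:2510.02471.

Beran, R. (1988). Prepivoting test statistics: a bootstrap view of asymptotic refinements. *J. Amer. Statist. Assoc.* 83, 687–697.

Bolthausen, E. (1984). An estimate of the remainder in a combinatorial central limit theorem. *Z. Wahrsch. Verw. Gebiete* 66, 379–386.

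Bradley, R. C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. *Probab. Surveys* 2, 107–144.

Canay, I. A., Romano, J. P. and Shaikh, A. M. (2017). Randomization tests under an approximate symmetry assumption. *Econometrica* 85, 1013–1030.

Dedecker, J. and Saulière, G. (2017). The Mann–Whitney U-statistic for α-dependent sequences. *Math. Methods Statist.* 26. arXiv:1611.06828.

Dehling, H., Giraudo, D. and Sharipov, O. (2021). Convergence of the empirical two-sample U-statistics with β-mixing data. *Acta Math. Hungar.* 164. arXiv:2006.07624.

Dehling, H. and Wendler, M. (2010). Central limit theorem and the bootstrap for U-statistics of strongly mixing data. *J. Multivariate Anal.* 101, 126–137.

Dembo, A., Kagan, A. and Shepp, L. A. (2001). Remarks on the maximum correlation coefficient. *Bernoulli* 7, 343–350.

Giraudo, D. (2026). Functional central limit theorems for U-statistics of β-mixing data. arXiv:2605.30999.

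Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19, 293–325.

Ibragimov, I. A. (1962). Some limit theorems for stationary processes. *Theory Probab. Appl.* 7, 349–382.

Ibragimov, I. A. and Rozanov, Y. A. (1978). *Gaussian Random Processes*. Springer.

Ibragimov, R. and Müller, U. K. (2010). t-statistic based correlation and heterogeneity robust inference. *J. Bus. Econom. Statist.* 28, 453–468.

Kendall, M. G. (1990). *Rank Correlation Methods*, 5th edition. Oxford University Press.

Kirch, C. (2007). Block permutation principles for the change analysis of dependent data. *J. Statist. Plann. Inference* 137, 2453–2474.

Kwapień, S. and Pełczyński, A. (1970). The main triangle projection in matrix spaces and its applications. *Studia Math.* 34, 43–68.

Mann, H. B. (1945). Nonparametric tests against trend. *Econometrica* 13, 245–259.

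Müller, U. K. (2007). A theory of robust long-run variance estimation. *J. Econometrics* 141, 1331–1352.

Preinerstorfer, D. and Pötscher, B. M. (2016). On size and power of heteroskedasticity and autocorrelation robust tests. *Econometric Theory* 32, 261–358.

Romano, J. P. and Tirlea, M. A. (2024). Permutation testing for monotone trend. arXiv:2404.06239.

Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.* 22, 94–116.
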